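# One Column per Class Can Be Exponentially Slow: Column Generation for Knapsack Problems with Setups, Class Bounds and Few Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the column generation scheme that prices every class and adds the best column of each. Our setting is the Knapsack Problem with Setups with $d$ capacity constraints and upper bounds on the class weights. For $d=1$ the scheme stops after $O(n\log n)$ rounds, where $n$ is the number of items. For $d=2$ it can need $2^m$ rounds on instances with $m$ classes and size polynomial in $m$, whichever basic dual solutions and best columns are returned. The same lower bound holds for Dantzig–Wolfe decomposition of explicit linear programs with two linking constraints. Exponentially many rounds can also be needed with only two classes and a larger constant $d$.

Discarding columns removes the difficulty. If the reduced profit of every added column is within a polynomial factor of the largest one, and dual ties are broken lexicographically, then the number of rounds is polynomial for every fixed $d$ and any number of classes. Throughout, columns are never deleted from the master.

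**Keywords:** Knapsack Problems, Column Generation, Dantzig–Wolfe Decomposition, Multicut Methods, Worst-Case Analysis.

## 1. Introduction

In the *Knapsack Problem with Setups* (KPS), $n$ items are divided into $m$ classes. Opening a class has a cost and uses part of the capacity. One of the strongest formulations of KPS has a variable for every feasible subset of every class [4, 15].

Furini, Monaci and Traversi [7] call this formulation M3 and solve its linear relaxation by column generation. In each round they solve one pricing problem per class and add all the improving columns obtained. They report that few columns are usually needed, and they propose extending the approach to bounds on the class weights and to further constraints.

We ask how many rounds this scheme takes, and whether its efficiency survives such extensions. The scheme is the usual form of Dantzig–Wolfe decomposition for block-angular programs [6]. Its dual is the multicut method of Birge and Louveaux [3], a disaggregated form of Kelley's method [12]. Disaggregation is recommended because it tends to save rounds [3, 9], although small examples show that it does not always do so.

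Few worst-case results are available (see the discussion in [5]). Kelley's method can be exponential in the dimension $d$ [16, Section 3.3.2], and the standard upper bound for accuracy $\varepsilon$ is of order $\varepsilon^{-d}$ [13]. Zhang and Sun [18] give lower bounds for multistage methods whose subproblem oracles may return any optimal solution. For one linking constraint and one block, polynomial and strongly polynomial bounds are due to Mehlhorn and Ziegelmann [14] and to Jüttner [10]. We know of no earlier result showing that adding one column per block can cost a superpolynomial factor.

**Paper Contributions.** We consider KPS with $d$ capacities and class weight bounds, and we call the rule of [7] ALL. Our main results are the following lower bounds. They hold for every choice of basic optimal dual solutions and of best columns.

- With **two capacities**, ALL can need $2^m$ rounds on instances of size polynomial in $m$ (Theorem 1).
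- The same happens on **explicit linear programs** with two linking constraints, where pricing takes polynomial time (Theorem 2).
- With **two classes** and $d=178$, ALL can need $4^\kappa$ rounds on instances of size polynomial in $\kappa$ (Theorem 3). Here the master has a constant number of rows.

Two upper bounds complement them.

- If columns of relatively small reduced profit are discarded and dual ties are broken lexicographically, the number of rounds is polynomial in $n$ for every fixed $d$ (Theorem 4).
- With one capacity, ALL takes $O(n\log n)$ rounds (Theorem 5).

Hence ALL has a polynomial bound on its number of rounds exactly when $d=1$. On the instances of Theorems 1–3, adding only the best column overall is exponentially faster than adding the best column of each class, with the same master and the same lexicographic rule. Here "exponential" means $2^{L^{\Omega(1)}}$ for encoding length $L$. We count rounds, and do not bound the time spent on knapsack pricing.

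Section 2 defines the model and the rules. Section 3 shows how to force a prescribed sequence of dual solutions, and Section 4 derives the lower bounds. Sections 5 and 6 prove the upper bounds, and Section 7 concludes.

## 2. Model and column generation rules

### 2.1. Model M3 with $d$ capacities

Item $j$ has a profit $p_j$ and a weight vector $w_j\in\mathbb Z^d_{\ge0}$. Class $i$ has a nonempty item set $K_i$, a setup cost $f_i\ge0$, a setup vector $s_i\in\mathbb Z^d_{\ge0}$ and a weight bound $u_i$. The capacity vector is $C\in\mathbb Z^d_{>0}$, and $n\ge2$.

For a nonempty $S\subseteq K_i$ put
$$P_S=\sum_{j\in S}p_j-f_i,\qquad W_S=\sum_{j\in S}w_j+s_i,$$
and let $P_\emptyset=0$, $W_\emptyset=0$. The *columns* of class $i$ form the family
$$\mathscr S_i=\Big\{S\subseteq K_i:\ W_S\le C,\ \sum_{j\in S}w_{j1}\le u_i\Big\}.$$
The relaxation to be solved is
$$\max\Big\{\sum_{i}\sum_{S\in\mathscr S_i}P_S\xi_S:\ \sum_i\sum_{S\in\mathscr S_i}W_S\xi_S\le C,\ \sum_{S\in\mathscr S_i}\xi_S=1\ \ \forall i,\ \xi\ge0\Big\}.\tag{1}$$
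For $d=1$ and $u_i=\infty$, this is the relaxation LP3 of [7].

### 2.2. Two rules for adding columns

The *Restricted Master Problem* (RMP) starts with the empty set of each class. Writing $h_S(\lambda)=P_S-W_S\cdot\lambda$, its dual is
$$\min\Big\{C\cdot\lambda+\sum_i\pi_i:\ \lambda\ge0,\ \pi_i\ge h_S(\lambda)\text{ for every column }S\text{ of class }i\text{ in the RMP}\Big\}.\tag{2}$$

A *round* computes an optimal solution $(\lambda,\pi)$ of (2) and prices all classes. The *reduced profit* of a column $S$ of class $i$ is $h_S(\lambda)-\pi_i$. The algorithm stops if no reduced profit is positive. Otherwise, let $v>0$ be the largest one. We compare two rules.

- **ALL.** In each class, add one column of maximum reduced profit, if that maximum is positive.
- **FILTER($\gamma$)**, for $\gamma\ge1$. Add any nonempty set of columns whose reduced profits are all at least $v/\gamma$.

Adding only the best column overall is a case of FILTER(1).

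A solution of (2) is *basic* if it is a vertex of the feasible region. The *lexicographic* solution is the optimal one with lexicographically smallest $\lambda$. It is basic.

Suppose we subtract an affine function from all the $h_S$ of one class and add it to the objective of (2). This only reparametrizes $\pi_i$, and it preserves vertices, optimal solutions and reduced profits. We may therefore describe a master by an affine function $a(\lambda)$, replacing $C\cdot\lambda$, and one finite list of affine functions per class.

## 3. Forcing a sequence of dual solutions

### 3.1. Schedules

**Definition 1.** A *schedule* of length $N$ consists of points $x^0=0,x^1,\dots,x^N\in\mathbb Z^d_{\ge0}$, an affine function $a$, and a finite set of affine functions for each class, called its *pieces*. All coefficients are integers. Each piece is *born* at an index in $\{0,\dots,N-1\}$, and each class has a piece born at $0$. We require the following.

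- **(S1)** A piece born at $k$ is strictly larger at $x^k$ than every other piece of its class.
- **(S2)** For $k=1,\dots,N$, one can choose in each class $i$ a piece $z_{ik}$, largest at $x^k$ among those born before $k$, such that $Q_k=a+\sum_i z_{ik}$ satisfies $Q_k(x^j)>Q_k(x^k)$ for all $j\ne k$.

We complete a schedule with two further kinds of functions. *Masks* prevent a class from revealing a piece too early. *Walls* are returned when the dual solution is away from the intended point.

Put $q_k=Q_k-Q_k(x^k)$ and $\zeta_{ik}=z_{ik}(x^k)$. By integrality, $q_k(x^j)\ge1$ for $j\ne k$. All norms in this section are maximum norms. Choose an integer $V\ge1$ that bounds

- all distances $\|x^j-x^k\|$,
- the absolute values of all pieces at all the points $x^j$, and
- the Lipschitz constants of all pieces and all $q_k$.

For $k=1,\dots,N$, every class with no piece born at $k$ receives the *mask of index $k$*,
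$$2V\big(1-2q_k(\lambda)\big).\tag{3}$$
Every class $i$ receives the $2d$ *walls of index $k$*,
$$\zeta_{ik}+40V^2\big(\pm(\lambda_e-x^k_e)-2Vq_k(\lambda)\big),\qquad e=1,\dots,d.\tag{4}$$
Finally, an affine function is *idle* if it is smaller than $-2V$ on $[0,V+1]^d$.

**Lemma 1.** *Consider a master whose lists consist of the pieces, masks and walls of a schedule, and of finitely many idle functions. Suppose the initial RMP contains only idle functions and has $\lambda=0$ as its unique optimal dual vector. Then ALL, with basic dual solutions, performs at least $N$ rounds.*

*Proof.* Let $\varepsilon=1/(10V)$. Suppose $\lambda\ge0$ and $\|\lambda-x^k\|\le\varepsilon$. Then every piece is at least $-V-0.1$ at $\lambda$, and $q_j(\lambda)\ge0.9$ for $j\neq k$. Substituting in (3) and (4) gives:

$(*)$ At such a point $\lambda$, all idle functions, and all masks and walls of index other than $k$, are smaller than every piece.

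Say that the RMP is in *stage $k$* if its pieces are exactly those born before $k$ and it has no mask of index at least $k$. By $(*)$ and (S1), the first round leads to stage 1.

Consider a round in stage $k<N$, with basic optimal solution $(\lambda,\pi)$. By (S2) and $(*)$, the point $(x^k,(\zeta_{ik})_i)$ is feasible for the restricted dual. Each $z_{ik}$ belongs to the RMP, so
$$Q_k(\lambda)\le a(\lambda)+\sum_i\pi_i\le Q_k(x^k).\tag{5}$$
In particular, $q_k(\lambda)\le0$. Let $\rho=\|\lambda-x^k\|$.

*Case 1: $\rho>\varepsilon$.* In each class, some wall of index $k$ has value at least $-V+40V^2\rho+|q_k(\lambda)|$ at $\lambda$. Every piece and every mask has value at most $2V+4V^2\rho$. Since $36V^2\rho>3V$, the wall exceeds all of them by more than $|q_k(\lambda)|$. Only walls and idle functions can therefore be added, and the stage does not change.

Moreover, $a(\lambda)$ plus the sum of the class maxima exceeds $Q_k(\lambda)+|q_k(\lambda)|=Q_k(x^k)$. By (5), some reduced profit is positive, so the algorithm does not stop.

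*Case 2: $\rho\le\varepsilon$.* We have $\pi_i\ge z_{ik}(\lambda)\ge\zeta_{ik}-0.1$. A piece that is smaller than $\zeta_{ik}$ at $x^k$ is at most $\zeta_{ik}-0.9$ at $\lambda$. Together with $(*)$, this shows that every function of class $i$ that is tight at $(\lambda,\pi)$ has value $\zeta_{ik}$ at $x^k$. Also, $\lambda_e=0$ implies $x^k_e=0$.

Thus every constraint tight at $(\lambda,\pi)$ is tight at $(x^k,(\zeta_{ik})_i)$. As $(\lambda,\pi)$ is a vertex, $\lambda=x^k$.

If a class has a piece born at $k$, that piece is its unique best function at $x^k$, by (S1) and $(*)$. In any other class, the unique best function is the mask of index $k$, whose value is $2V$. All these functions have positive reduced profit, so the RMP enters stage $k+1$.

The lists are finite, so Case 1 cannot repeat forever. The algorithm therefore visits all of $x^0,\dots,x^{N-1}$. □

### 3.2. From schedules to knapsack instances

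A family of schedules is *succinct* in a parameter if two conditions hold. First, $m$, $d$, $\log V$ and the size of $a$ are polynomial in the parameter. Second, the pieces, masks and walls of each class form the set of outputs of a Boolean circuit of polynomial size.

**Lemma 2.** *A succinct family of schedules with $m\ge2$ yields KPS instances of polynomial size, with the same $m$ and $d$, on which ALL with basic dual solutions performs at least $N$ rounds.*

*Proof.* We use the standard encoding of a circuit by one knapsack equation.

Let $H$ be a positive integer at least twice the largest absolute coefficient of $a$ and of the listed functions. Modify the circuit of class $i$ so that, for a listed function $h(\lambda)=h_0+\sum_e h_e\lambda_e$, it outputs $H+h_0$ and $H-h_1,\dots,H-h_d$ in binary. We may assume that it consists of NAND gates.

For binary variables, $y''=\mathrm{NAND}(y,y')$ holds exactly when $y+y'+2y''+\bar y=3$ for some binary $\bar y$. Each left-hand side is at most 5. Adding these equations with multipliers $1,6,6^2,\dots$ therefore gives an equivalent single equation
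$$\sum_j\alpha_jy_j=E_i,\qquad \alpha_j\ge0,\quad E_i>0.\tag{6}$$
The $d+1$ outputs are linear forms $\sum_j\beta_{je}y_j$, for $e=0,\dots,d$, with nonnegative integer coefficients. Let $T$ bound all these forms, over all classes and all binary vectors.

Create one item per variable, set all setups to zero, and put
$$p_j=A\alpha_j+\beta_{j0},\qquad w_{j1}=(T+1)\alpha_j+\beta_{j1},\qquad w_{je}=\beta_{je}\ \ (e\ge2),$$
$$u_i=(T+1)E_i+T,\qquad C_1=a_1+mH+(T+1)\sum_iE_i,\qquad C_e=a_e+mH\ \ (e\ge2).$$
Here $a_e$ is the coefficient of $\lambda_e$ in $a$, and $A$ is chosen below. The class bound is equivalent to $\sum_j\alpha_jy_j\le E_i$. Since $m\ge2$, we have $C>0$, and every solution of (6) satisfies $W_S\le C$.

Define
$$b_i(\lambda)=E_i\big(A-(T+1)\lambda_1\big)+H\Big(1-\sum_e\lambda_e\Big).$$
Then $C\cdot\lambda+\sum_ib_i(\lambda)$ equals $a(\lambda)$ up to a constant. As $S$ ranges over the solutions of (6), $h_S-b_i$ ranges over the listed functions.

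Any other column, including the empty set, has $\sum_j\alpha_jy_j\le E_i-1$. If $A\ge(T+1)(V+1)$, then on $[0,V+1]^d$ such a column satisfies
$$h_S-b_i\le-A+(T+1)(V+1)+T+dH(V+1).$$
This function is idle for a suitable $A$ of polynomial size. Since $C>0$, the initial RMP has the unique dual optimum $\lambda=0$. Lemma 1 now applies. □

## 4. Exponential lower bounds

### 4.1. Two capacities

**Theorem 1.** *For every $m\ge2$ there is a KPS instance with two capacities, $m$ classes with weight bounds, and size polynomial in $m$, on which ALL performs at least $2^m$ rounds. This holds for every choice of basic optimal dual solutions and of best columns.*

*Proof.* All points of the schedule lie on the parabola $(\theta,\theta^2)$. We identify affine functions on $\mathbb R^2$ with polynomials in $\theta$ of degree at most two. The points follow a depth-first traversal of a binary tree, and class $j$ makes the moves to depth $j$.

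*Points.* For $j=0,\dots,m$, let $b_j=(16m)^{m-j}$ and $c_j=m+1-j$. For a binary word $v$, let $\sigma_v=1$ if $v$ has an even number of ones, and $\sigma_v=-1$ otherwise. Put $\theta_\emptyset=b_0$ and, for $v$ of length $j-1<m$,
$$\theta_{v0}=\theta_v+2\sigma_vb_j,\qquad\theta_{v1}=\theta_v+\sigma_vb_j.$$
The points $x^1,\dots,x^N$, with $N=2^{m+1}-1$, correspond to the words of length at most $m$ in lexicographic order. A word precedes its extensions.

If $w$ extends a word $v'$ of length $i$, then
$$|\theta_w-\theta_{v'}|\le2(b_{i+1}+b_{i+2}+\cdots)\le b_i/4.\tag{7}$$

Fix $v$ of length $j-1$, and use the local coordinate $u=\sigma_v(\theta-\theta_v)/b_j$. Then:

- $u=0$ at $v$;
- $u\in[3/4,9/4]$ at every proper extension of $v$;
- $|u|\ge8m$ at every other word, and at $\theta=0$.

The second item follows from (7). For the third, such a word is either a prefix of $v$ of length $i-1$, or first differs from $v$ in position $i$, for some $i\le j-1$. By (7), its distance from $\theta_v$ is at least $b_i/2\ge8mb_j$. Also $\theta_v\ge3b_0/4$. It follows that all the $\theta_w$ are distinct and positive.

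*Pieces.* Let $a=c_0(\theta-\theta_\emptyset)^2$. Each class has the zero piece, born at $0$. For each $v$ of length $j-1$, class $j$ also has the two pieces
$$g_{v0}=b_j^2\,(16m-4c_ju-u^2),\qquad g_{v1}=g_{v0}+c_jb_j^2\,(2u-1).\tag{8}$$
They have integer coefficients. The piece $g_w$ is born at the point of the word preceding $w$.

Since $1\le c_j\le m$, both pieces in (8) are positive at $v$ and at its extensions. Both are negative when $|u|\ge8m$. Furthermore, $g_{v0}>g_{v1}$ at $v$, while $g_{v1}>g_{v0}$ at every proper extension of $v$.

*Condition (S1).* At the origin, all nonzero pieces are negative. The word preceding $v0$ is $v$, where $g_{v0}$ is the unique maximum of its class. The word preceding $v1$ is a proper extension of $v$, where $g_{v1}$ is the unique maximum.

*Condition (S2).* Consider the point of a word $w$ and the pieces born before it.

For $j\le|w|$, let $v$ be the prefix of $w$ of length $j-1$. The piece $g_{v0}$ has been born, and $g_{v1}$ has been born exactly when $w_j=1$. So the largest piece of class $j$ is $g_{w_1\cdots w_j}$. For $j>|w|$, no piece of class $j$ that is positive at $\theta_w$ has been born, and the zero piece is largest.

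Expanding (8) gives
$$c_{j-1}(\theta-\theta_v)^2+g_{vt}=c_j(\theta-\theta_{vt})^2+\text{constant},\qquad t\in\{0,1\}.$$
Hence $a$ plus the chosen pieces equals $c_{|w|}(\theta-\theta_w)^2$ plus a constant. Since $c_{|w|}\ge1$, (S2) holds.

All numbers have $O(m\log m)$ bits and can be computed from $w$ in polynomial time. The schedule is succinct, and Lemma 2 completes the proof. □

Adding capacities in which all weights are zero extends the theorem to every $d\ge2$.

### 4.2. Explicit linear programs

The lower bound does not depend on pricing being difficult. The reflections in the preceding construction give each list a small linear description. We use reflection relations [11] and the disjunctive formulation of Balas [1].

**Theorem 2.** *For every $m\ge2$ there is a block-angular linear program with two linking constraints and $m$ blocks, together with one initial vertex per block, on which ALL performs at least $2^m$ rounds. Each block has $O(m^2)$ variables and constraints, with coefficients of $O(m\log m)$ bits. The bound holds for every choice of basic optimal dual solutions and of optimal block vertices.*

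*Proof.* Fix a length $l\le m$ and an integer $r_l$ with $|r_l|\le b_l/4$, and put $r'_l=r_l^2$. For $j=l,\dots,1$, impose
$$0\le y_j\le b_j+2r_j,\qquad r_{j-1}=2b_j+r_j-y_j,\qquad r'_{j-1}=r'_j+4b_jr_j+4b_j^2-3b_jy_j.\tag{9}$$

By induction, $|r_j|\le b_j/4$ throughout this polytope, so the two bounds on $y_j$ never meet. The vertices therefore correspond to the words $w$ of length $l$: take the lower bound when $w_j=0$ and the upper bound when $w_j=1$. These choices give $r_{j-1}=2b_j+r_j$ and $r_{j-1}=b_j-r_j$, respectively. At the vertex $w$ we obtain
$$r'_j=r_j^2\quad\text{for all }j,\qquad b_0+r_0=\theta_w+\sigma_wr_l.$$
When $r_l=0$, the number $r_{j-1}/b_j$ is the local coordinate of $\theta_w$ relative to its prefix of length $j-1$.

We now split the list of class $i$ into $O(m)$ families. Each family is an affine image of the vertex set of a face of a polytope (9).

- *Pieces.* The pieces $g_{v0}$ equal a common constant minus $(\theta-\theta_v+2c_i\sigma_vb_i)^2$. They are obtained with $l=i-1$ and $r_l=-2c_ib_i$. For the pieces $g_{v1}$, take $r_l=-c_ib_i$. The zero piece is a family of its own.
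- *Masks.* For fixed $|w|$, the coefficients of (3) are affine in $(\theta_w,\theta_w^2)$. Class $i$ has a mask at $w$ unless the next word has length $i$. This condition depends only on $|w|$ and, when $|w|=m$, on the position of the last zero, if any. Fixing these data defines a face.
- *Walls.* Fix $|w|$, the coordinate and the sign in (4), and also $w_i$ if $i\le|w|$. The constant $\zeta_{ik}$ is then zero or affine in $(r_{i-1},r'_{i-1})$. The remaining coefficients are affine in $(\theta_w,\theta_w^2)$.

Add one more family, consisting of the idle function $-A+H(\lambda_1+\lambda_2)$. Here $H>\max_e|a_e|$ and $A$ is sufficiently large.

If the polytopes of the families are $\Pi_F$, define block $i$ by
$$y^F\in t_F\Pi_F\ \text{ for all }F,\qquad t\ge0,\qquad\sum_Ft_F=1.$$
Its vertices are the vertices of the individual $\Pi_F$. A linear map $(h^i_0,h^i_1,h^i_2)$ sends them onto the list of class $i$.

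The linear program maximizes $\sum_ih^i_0$ subject to $-\sum_ih^i_e\le a_e$ for $e=1,2$. Start from the idle vertices. The initial RMP is feasible, and its unique dual optimum is $\lambda=0$, because $a_e+mH>0$. Lemma 1 applies. □

By duality, Theorem 2 is also a lower bound for multicut Benders decomposition with two complicating variables, started from the corresponding cuts.

### 4.3. Two classes

So far, the number of rows of the master has grown with $m$. We now keep it constant. Two classes take turns, and each raises the dual objective at the past points of the other. There its own pieces were hidden by masks.

**Theorem 3.** *For every $\kappa\ge1$ there is a KPS instance with $178$ capacities, two classes with weight bounds, and size polynomial in $\kappa$, on which ALL performs at least $4^\kappa$ rounds. This holds for every choice of basic optimal dual solutions and of best columns.*

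*Proof.* Let $N=4^\kappa$. The Hilbert curve enumerates the grid $\{0,\dots,2^\kappa-1\}^2$. Consecutive points are adjacent, and every aligned block of $4^l$ indices fills an aligned square of side $2^l$.

Two indices whose difference $\Delta$ lies in $(4^{l-1},4^l]$ belong to equal or consecutive blocks. The squared Euclidean distance of their points is thus at most $5\cdot4^l<20\Delta$. Sharper estimates are known [8].

Let $\eta_k$ be the grid point of index $\lfloor k/44\rfloor$, and put $D(k,t)=\|\eta_k-\eta_t\|_2^2$. Then
$$1\le D(t+44i,t)\le20|i|\qquad(i\ne0).\tag{10}$$

For $k$ and $t$ of equal parity, define
$$F_t(k)=\begin{cases}2-2D(k,t)&\text{if }k\equiv t\pmod{44},\\0&\text{otherwise,}\end{cases}$$
and, for $t\ge2$,
$$G_t(k)=\begin{cases}2D(k,t)&\text{if }k\equiv t\pmod{44},\\2+2D(k,t-2)&\text{if }k\equiv t-2\pmod{44},\\2&\text{otherwise.}\end{cases}$$
Checking the three cases with (10) gives:

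- (a) $F_t(t)=2$, $F_t(t+2)=0$, and $F_t(k)\le0$ for $k\ne t$.
- (b) $G_t(t)=0$, and $G_t(k)\le k-t$ for $k>t$.
- (c) $G_t(k)+F_t(k)\ge2$ for all $k$.
- (d) $G_t(k)\ge2$ and $G_t(k)+F_{t-2}(k)\ge2$ for $k\ne t$.

For example, the second case of (b) reads $2+40i\le44i-2$ for $i\ge1$.

Each class has the zero piece, born at $0$. For $1\le t<N$, the class with the parity of $t$ has a piece $g_t$, born at $t$. We prescribe the following values for $k=1,\dots,N$:
$$a(x^k)=k,\qquad g_t(x^k)=\begin{cases}F_t(k)&\text{if }k\equiv t\pmod2,\\t+1-k+G_{t+1}(k)&\text{otherwise.}\end{cases}$$
At the origin we prescribe $a(0)=N+3$ and $g_t(0)=-1$.

These values are realized by integer affine functions on $\mathbb R^{178}$. Give $x^k$ 44 groups of four coordinates. Group $k\bmod44$ contains $(1,\eta_k,\|\eta_k\|_2^2)$, and the other groups are zero. The last two coordinates are $(k,0)$ for even $k$ and $(0,k)$ for odd $k$. The prescribed values are then linear in $x^k$. The first coordinates of the groups sum to one at every $x^k$ with $k\ge1$, so the value at the origin can be chosen freely.

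Condition (S1) follows from (a) and the values at the origin.

For (S2), properties (a) and (b) show that every piece born before $t$ is nonpositive at $x^t$. They also show that $g_{t-1}$ and $g_{t-2}$ vanish there. For $t\ge3$ we can therefore take $Q_t=a+g_{t-1}+g_{t-2}$, which gives
$$Q_t(x^k)=\begin{cases}t+G_t(k)+F_{t-2}(k)&\text{if }k\equiv t\pmod2,\\t-1+G_{t-1}(k)+F_{t-1}(k)&\text{otherwise.}\end{cases}$$
This equals $t$ for $k=t$. By (c) and (d), it exceeds $t$ for all other $k\ge1$.

For $t=1$, take $Q_1=a$. For $t=2$, take $Q_2=a+g_1$. At even $k$ its value is $2+G_2(k)$, which exceeds 2 unless $k=2$. At odd $k$ its value is $k+F_1(k)\ge3$, by (10). In all cases $Q_t(0)\ge N+1>t$. Thus (S2) holds.

Points of the Hilbert curve can be computed in time polynomial in $\kappa$. The schedule is succinct, and Lemma 2 applies. □

## 5. A polynomial column generation rule

We now show that FILTER avoids this behaviour. The following counting lemma is proved in the Appendix. It plays the role that Goemans' lemma plays in the analysis of the discrete Newton method [17].

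**Lemma 3.** *Let $\chi_1,\dots,\chi_q\in\mathbb Z^\nu$ have entries of absolute value at most $U$, where $U\ge1$. Let $y_1,\dots,y_q\in\mathbb R^\nu$ span a space of dimension at most $r$, and let $M_{jk}=\chi_j\cdot y_k-\beta_k$ for some reals $\beta_k$. Suppose that, for some $\Gamma\ge1$,*
$$M_{kk}\ge1,\qquad M_{jk}\le0\ \ (j<k),\qquad|M_{jk}|\le\Gamma\ \ (j>k).$$
*Then $q=O(\Gamma^r\nu\log(2\nu U))$, with a constant depending only on $r$.*

To apply it, note that $h_S(\lambda)=\chi_S\cdot\bar p_i(\lambda)$ for a column of class $i$. Here $\chi_S\in\{0,1\}^{|K_i|+1}$ records the items of $S$ and whether $S$ is nonempty. The vector $\bar p_i(\lambda)$ has entries $p_j-w_j\cdot\lambda$ and $-f_i-s_i\cdot\lambda$. As $\lambda$ varies, these vectors span a space of dimension at most $d+1$.

**Theorem 4.** *For fixed $d$, FILTER($\gamma$) with lexicographic dual solutions solves (1) in*
$$O\big(\gamma^{(d+1)^2}\,(mn\log n)^{d+1}\big)$$
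*rounds, independently of the magnitudes of the data.*

*Proof.* Number the rounds $1,\dots,T$. Let $(\lambda^k,\pi^k)$ be the dual solution of round $k$, and let $v_k$ be its largest reduced profit. For $k<T$ and a column $S$ of class $i$, put
$$R(S,k)=\big(h_S(\lambda^k)-\pi^k_i\big)/v_k.$$
Then $R(S,k)\le1$ always. Moreover, $R(S,k)\le0$ if $S$ is in the RMP of round $k$, and $R(S,k)\ge1/\gamma$ if $S$ is added in round $k$.

*Step 1: flat rounds are few.* For $\Gamma\ge1$, call a round $j\ge s$ *$(s,\Gamma)$-flat* if it adds a column $S_j$ with $R(S_j,k)\ge-\Gamma$ for all $k\in[s,j]$.

Take the $(s,\Gamma)$-flat rounds whose column $S_j$ belongs to a given class. On these rounds, the matrix $M_{jk}=\gamma R(S_j,k)$ satisfies Lemma 3 with bound $\gamma\Gamma$, $r=d+1$ and $U=1$. Summing over the classes, the number of $(s,\Gamma)$-flat rounds is at most
$$K(\Gamma)=O\big((\gamma\Gamma)^{d+1}n\log n\big).\tag{11}$$

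*Step 2: a certificate for each round.* Replace $C$ in the objective of (2) by $C'=C+(\epsilon,\epsilon^2,\dots,\epsilon^d)$. For sufficiently small $\epsilon>0$, the lexicographic solution of each of the finitely many rounds is the unique optimum of the perturbed problem. Hence the perturbed optimal values $\ell_k$ increase strictly with $k$.

Fix a round $t$, and let $\xi$ be a basic optimal solution of its RMP with capacity $C'$. Its support has at most $m+d$ columns. For every $k<t$,
$$v_k\sum_S\xi_SR(S,k)\ge\sum_S\xi_SP_S-C'\cdot\lambda^k-\sum_i\pi_i^k=\ell_t-\ell_k>0.\tag{12}$$

Each class has between 1 and $d+1$ columns in the support. Choose one with $\xi_S\ge1/(d+1)$ in each class, and call it *heavy*. The remaining support columns, at most $d$ in total, are *light*. Since $R\le1$ and $\sum_S\xi_S=m$, inequality (12) gives
$$R(S,k)\ge-m(d+1)\qquad\text{for all heavy }S\text{ and all }k<t.\tag{13}$$

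*Step 3: finding a flat light column.* Let $s<t$, and suppose that all heavy columns are in the RMP of round $s$. We claim that some light column was added in an $(s,d)$-flat round $j\in[s,t-1]$.

On $[s,t-1]$, the heavy terms in (12) are nonpositive. So the sum of the light terms is positive, and light columns exist. For each light $S'$, let $k(S')$ minimize $R(S',\cdot)$ on this interval. Add the inequalities for the rounds $k(S')$. It follows that some light $S$ satisfies
$$\sum_{S'\text{ light}}R\big(S,k(S')\big)>0.$$
One term is positive, so $S$ was added in a round of $[s,t-1]$. There are at most $d$ terms and each is at most 1, so $R(S,k(S))\ge-d$. This proves the claim.

*Step 4: nested intervals.* The remaining count resembles that for data structures with a bounded number of components [2].

Delete the $(1,m(d+1))$-flat rounds from $[1,T-1]$. The maximal remaining intervals have *level 1*. For $l=1,\dots,d$, delete from each interval of level $l$ its $(s,d)$-flat rounds, where $s$ is its first round. The maximal remaining intervals have *level $l+1$*.

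We claim that an interval of level $d+1$ contains only one round. Otherwise, let $t$ be its last round. Let $s_1\le\dots\le s_{d+1}<t$ be the first rounds of the nested intervals containing $t$, and take the certificate of round $t$.

By (13), no heavy column was added in $[s_1,t-1]$. Step 3 therefore gives, for each $l=1,\dots,d+1$, a light column added in an $(s_l,d)$-flat round $j_l\in[s_l,t-1]$. For $l\le d$, this round was deleted, so $j_l<s_{l+1}$. Thus $j_1<\dots<j_{d+1}$, and there are $d+1$ distinct light columns. This is a contradiction.

Deleting $K$ rounds from an interval leaves at most $K+1$ intervals. Consequently
$$T\le2\big(K(m(d+1))+1\big)\big(K(d)+1\big)^d,$$
and (11) gives the stated bound. □

**Observation 1.** *Theorem 4 holds for any master of the form (1) with a feasible initial RMP and integer columns with entries of absolute value at most $U$, if $n\log n$ is replaced by $m\log(2U)$.*

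*Proof.* In Step 1, use $\chi_S=(P_S,W_S)$ and replace $\bar p_i(\lambda)$ by $(1,-\lambda)$. The other steps are unchanged. □

It follows that, with lexicographic dual solutions, FILTER(1) takes polynomially many rounds on all the instances of Theorems 1–3, whereas ALL takes exponentially many.

## 6. The special case of one capacity

With a single capacity, neither filtering nor a tie-breaking rule is needed. The next theorem covers the algorithm of [7] for LP3. It is the counterpart, for many classes, of the single-block results in [10, 14].

**Theorem 5.** *For $d=1$, ALL performs $O(n\log n)$ rounds, for every choice of optimal dual solutions and of best columns.*

*Proof.* Let $\mathcal L(\lambda)=C\lambda+\sum_i\max_{S\in\mathscr S_i}h_S(\lambda)$. Let $z^*$ be the optimal value of (1), and let $\ell_k$ be the RMP value in round $k$. Then $\ell_k\le z^*\le\mathcal L(\lambda)$ for all $\lambda\ge0$.

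After a nonfinal round $k$, the RMP contains a best column at $\lambda^k$ from every class. Let $A_k(\lambda)$ be $C\lambda$ plus the sum of their functions $h_S(\lambda)$. We have
$$A_k\le\mathcal L,\qquad A_k(\lambda^k)=\mathcal L(\lambda^k)>\ell_k,\qquad A_k(\lambda^j)\le\ell_j\ \ (j>k).$$

Split the nonfinal rounds into three groups, according to the sign of the slope of $A_k$. Let $k<j$ be in the same group.

Suppose the slopes are negative. Then $\lambda^j<\lambda^k$ would give $\ell_j\ge A_k(\lambda^j)>\mathcal L(\lambda^k)\ge z^*$, which is impossible. Hence $\lambda^j\ge\lambda^k$, and $A_j(\lambda^j)\le A_j(\lambda^k)$. This last inequality holds by symmetry for positive slopes, and trivially for zero slopes. In every group, therefore,
$$\ell_k\le z^*\le A_j(\lambda^j)\le A_j(\lambda^k)\le\mathcal L(\lambda^k).$$

Within each group, the matrix
$$M_{jk}=\frac{A_j(\lambda^k)-\ell_k}{\mathcal L(\lambda^k)-\ell_k}$$
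satisfies Lemma 3 with $\Gamma=U=1$, $r=2$ and $\nu=n+m$, where $\chi_j$ concatenates the incidence vectors of the columns defining $A_j$. Since $m\le n$, the bound follows. □

## 7. Conclusions

The column generation scheme of [7] needs $O(n\log n)$ rounds with one capacity, even with class weight bounds. A second capacity can make it exponential, and so can a constant number of capacities with just two classes. For every fixed number of capacities, lexicographic dual solutions and the rejection of relatively weak columns restore a polynomial bound.

**Future lines of research.** We did not try to minimize the constant 178 in Theorem 3. We do not know whether ALL is polynomial with two capacities and a fixed number of classes. We also do not know the right dependence on $m$ and $\gamma$ in Theorem 4, or whether the lower bounds persist when the dual solutions are stabilized.

## References

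[1] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[2] J. Bentley and J. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.

[3] J. Birge and F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 34:384–392, 1988.

[4] E. Chajakis and M. Guignard. Exact algorithms for the setup knapsack problem. *INFOR*, 32:124–142, 1994.

[5] D. Dadush, C. Hojny, S. Huiberts, and S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.

[6] G. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Operations Research*, 8:101–111, 1960.

[7] F. Furini, M. Monaci, and E. Traversi. Exact approaches for the knapsack problem with setups. *Computers & Operations Research*, 90:208–220, 2018.

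[8] C. Gotsman and M. Lindenbaum. On the metric properties of discrete space-filling curves. *IEEE Transactions on Image Processing*, 5:794–797, 1996.

[9] K. Jones, I. Lustig, J. Farvolden, and W. Powell. Multicommodity network flows: the impact of formulation on decomposition. *Mathematical Programming*, 62:95–117, 1993.

[10] A. Jüttner. On resource constrained optimization problems. In *4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*, 2005.

[11] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *IPCO*, 2011.

[12] J. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[13] G. Lan. Complexity of stochastic dual dynamic programming. arXiv:1912.07702.

[14] K. Mehlhorn and M. Ziegelmann. Resource constrained shortest paths. In *ESA*, 2000.

[15] S. Michel, N. Perrot, and F. Vanderbeck. Knapsack problems with setups. *European Journal of Operational Research*, 196:909–918, 2009.

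[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

[18] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278.

## Appendix: Proof of Lemma 3

Define the seminorms $\|b\|_{(k)}=\max_{l\le k}|b\cdot y_l|$, with $\|b\|_{(0)}=0$. Each is a norm on a quotient space of dimension at most $r$. By the usual volume argument, a ball of radius $\rho$ contains at most $(1+2\rho/\delta)^r$ points at mutual distances at least $\delta$.

Put $h=2\cdot5^r$, $\delta=1/(2h)$ and $J=\lfloor(1+4\Gamma/\delta)^r\rfloor+1$. For $t=0,\dots,\lfloor q/J\rfloor$, we construct a set $X_t\subseteq\mathbb Z^\nu$ with three properties:

- it has at least $2^t$ points;
- its entries have absolute value at most $2thU$;
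- its points are at mutual distances at least 1 in $\|\cdot\|_{(tJ)}$.

Start with $X_0=\{0\}$. Suppose that $X_t$ is given and $(t+1)J\le q$.

The $J$ vectors $\chi_j$ with $tJ<j\le(t+1)J$ are at mutual distances at most $2\Gamma$ in $\|\cdot\|_{(tJ)}$. By the choice of $J$, there are two such indices $j<j'$ for which $b=\chi_{j'}-\chi_j$ satisfies $\|b\|_{(tJ)}<\delta$. On the other hand,
$$b\cdot y_{j'}=M_{j'j'}-M_{jj'}\ge1.$$

Consider the $h|X_t|$ points $x+ib$ with $x\in X_t$ and $i\in\{0,\dots,h-1\}$. Measure distances in $\|\cdot\|_{((t+1)J)}$. Two points with different $x$ are at distance at least $1-h\delta=1/2$. Two points with the same $x$ are at distance at least 1.

Let $X_{t+1}$ be a maximal subset of these points with mutual distances at least 1. The unit balls around its points cover all $h|X_t|$ points, and each ball contains at most $5^r$ of them. Hence $|X_{t+1}|\ge2|X_t|$. The entries grow by at most $2hU$, so the three properties are preserved.

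For $t=\lfloor q/J\rfloor$, counting integer points gives $2^t\le(4thU+1)^\nu$. Thus $t=O(\nu\log(2\nu U))$. Since $q<(t+1)J$ and $J=O(\Gamma^r)$, the lemma follows. □
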